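# Copositive Programming via Exchange Methods: Sharp Iteration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** An exchange method for copositive programming solves a linear program over finitely many points of the unit simplex and then adds a violated point. We ask how much it saves over a grid. For matrices of fixed order $m\ge3$, a grid needs $\Theta(\varepsilon^{-(m-1)/2})$ points to bring the relative violation below $\varepsilon$. We consider programs with nonzero objective and the method that deletes no points and may use any maximizer of each linear program. Its worst case is $\Theta(\varepsilon^{-(m-2)/2})$ steps if a most violated point is added. A logarithmic factor appears if only a fixed fraction of the largest violation is guaranteed. If any $\varepsilon$-violated point may be added, the worst case is $\Theta(\varepsilon^{-m/2})$. The upper bounds need no constraint qualification. They rest on an estimate for general index sets, which is sharp for set-copositive feasibility problems up to a factor $(\mathrm e/2+o(1))^m$.

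**Keywords** Copositive programming · Semi-infinite programming · Exchange method · Inexact separation · Iteration complexity

## 1 Introduction

A copositive program (CP) of order $m$ is a linear semi-infinite program whose constraints are indexed by the unit simplex. Ahmed, Dür and Still [1], building on [2, 3], showed that the vertices of a simplicial partition of mesh-size $d$ give an approximation with error $\mathcal O(d^2)$. Accuracy $\varepsilon$ thus costs about $\varepsilon^{-(m-1)/2}$ constraints. Since this is a large number, they recommend exchange methods, which generate constraints as they are needed [1, Sect. 5].

How many constraints does an exchange method save? We answer this for the basic method, which chooses indices from the whole simplex and never deletes one. As in [4], errors are measured relative to the range of the quadratic form. For fixed $m\ge3$, nonzero objective and $\varepsilon\to0$, the worst cases are as follows. Ties among the maximizers of a linear program may be broken arbitrarily.

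| Choice of the indices | Order of their number |
|---|---|
| a most violated index | $\varepsilon^{-(m-2)/2}$ |
| at least a fixed fraction $\theta<1$ of the largest violation | $\varepsilon^{-(m-2)/2}\ln(1/\varepsilon)$ |
| a grid fixed in advance, as in [1] | $\varepsilon^{-(m-1)/2}$ |
| any index with relative violation at least $\varepsilon$ | $\varepsilon^{-m/2}$ |

So exact separation gains one dimension over the grid, and the weakest separation loses one.

The method goes back to [5, 6], and its relaxed form in the last row to [7]. Packing arguments, as in [8], bound the number of steps. Applied to the indices they give $\mathcal O(\varepsilon^{-(m-1)})$. For exact separation this is easily lowered to the size of the grid, because a minimizer is stationary on its face. Similar square-root savings occur in the adaptive approximation of convex bodies [9].

Oustry and Cerulli [10] obtain a rate under inexact separation, but for strongly convex objectives. Nishijima, Poirion and Takeda [11] prove a bound $\mathcal O(\varepsilon^{-2})$ for a different algorithm, a subgradient method, and point to the lack of convergence theory for the cutting-plane methods used in CP. To our knowledge, the three exchange rates in the table are new.

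Section 2 defines the method. In Sect. 3, we bound the number of steps for general index sets, with a constant that does not depend on the set. Section 4 applies this bound to thin pieces of the simplex and obtains the upper bounds in the table. Section 5 shows that they are attained, uniformly in the quality of the separation. Section 6 derives rates for values and maximizers, and Sect. 7 shows that the bound of Sect. 3 is sharp as well.

## 2 Preliminaries

Let $\mathcal S_m$ be the space of symmetric $m\times m$ matrices, $\mathcal C_m$ the copositive cone and $\mathcal C_m^*=\operatorname{cone}\{zz^T:z\in\mathbb R^m_+\}$ its dual. For $c\in\mathbb R^n$ and $F(x)=B-\sum_{l}x_lA_l$ with $B,A_l\in\mathcal S_m$, we study
$$(P)\qquad \max_{x\in\mathbb R^n}\ c^Tx\quad\text{s.t.}\quad z^TF(x)z\ge0\quad\forall z\in Z.$$
The choice $Z=\Delta_m:=\{z\in\mathbb R^m_+:\sum_l z_l=1\}$ gives CP. Other compact sets $Z\subset\mathbb R^m$ give set-copositive programs, see [12] and [1, Sect. 7].

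We always assume that $Z$ is *normalized*, meaning that some $W\in\mathcal S_m$ satisfies $z^TWz=1$ on $Z$. This holds for $\Delta_m$ with the all-ones matrix $E$. For any compact $Z$ with $0\notin Z$, it can be arranged without changing $(P)$ by replacing $z$ with $z/\|z\|$. Put
$$\mu(F):=\min_{z\in Z}z^TFz,\qquad \omega(F):=\max_{z\in Z}z^TFz-\mu(F).$$
For a finite set $X\subset Z$, let $(P_X)$ be the linear program with $X$ in place of $Z$. Optimal values are denoted by $v(\cdot)$. The letter $C$ stands for positive constants that depend only on $m$ and may change from line to line.

**Definition 2.1** Let $0<\theta\le1$. The *exchange method of quality $\theta$* starts with a nonempty finite set $X_0\subset Z$. For $i=1,2,\dots$, it takes any maximizer $x^i$ of $(P_{X_{i-1}})$ and puts $F_i:=F(x^i)$. It stops if there is no maximizer or if $\mu(F_i)\ge0$. Otherwise it performs step $i$: it chooses $z_i\in Z$ with
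$$z_i^TF_iz_i\le\theta\,\mu(F_i)\tag{1}$$
and sets $X_i:=X_{i-1}\cup\{z_i\}$. The *depth* of the step is $-z_i^TF_iz_i/\omega(F_i)$. The step is *$\varepsilon$-deep* if its depth is at least $\varepsilon$.

Since $X_0\neq\emptyset$, we have $\omega(F_i)\ge-\mu(F_i)>0$ in each step. If a step is not $\varepsilon$-deep, the *relative violation* $-\mu(F_i)/\omega(F_i)$ is below $\varepsilon/\theta$. The *relaxed method* performs arbitrary $\varepsilon$-deep steps for as long as it can. Its steps satisfy (1) with $\theta=\varepsilon$.

For $0<\varepsilon\le\theta\le1$, let $N_m(\varepsilon,\theta)$ be the supremum of the number of $\varepsilon$-deep steps over all runs of quality $\theta$ on all programs with $Z=\Delta_m$ and $c\ne0$.

To bound this number, we renumber the $\varepsilon$-deep steps consecutively. Let $q_i(z)$ be the positive multiple of $z^TF_iz$ that takes the value $-\varepsilon$ at $z_i$. Its range on $Z$ is at most one, so
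$$q_i(z_i)=-\varepsilon,\qquad q_i(z_j)\ge0\quad(j<i),\qquad -\frac{\varepsilon}{\theta}\le q_i\le1-\varepsilon\quad\text{on }Z.\tag{2}$$

**Remark 2.1** No grid fixed in advance improves on the order in [1]. Given $N$ points of $\Delta_m$, some $y\in\Delta_m$ has distance at least $N^{-1/(m-1)}/C$ from all of them. Consider the program of maximizing $x\in\mathbb R$ subject to $\|z-y\|^2-x\ge0$ on $\Delta_m$. The maximizer of its discretization has relative violation at least $N^{-2/(m-1)}/C$.

## 3 A Bound for General Index Sets

In this section, we bound the length of any sequence satisfying (2). Three ideas are borrowed. Barvinok [13] amplified small gaps by Chebyshev polynomials in order to approximate convex bodies. Bos and Vianello [14] estimated polynomials through Christoffel functions of two different degrees. Logarithms of determinants serve to count steps in, e.g., [15]. Here we follow two determinants along the run, with different degrees and different weights.

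Let $\mathcal H_t$ be the space of real forms of degree $t$ on $\mathbb R^m$, of dimension $n_t=\binom{t+m-1}{m-1}$. Fix nonzero points $z_1,\dots,z_N$. Choose a basis of the space $\{(f(z_1),\dots,f(z_N)):f\in\mathcal H_t\}$ and let $h_t\le n_t$ be its dimension. Write the basis vectors as the rows of a matrix, with columns $a_1^t,\dots,a_N^t\in\mathbb R^{h_t}$. For positive weights $w\in\mathbb R^N$, define
$$G_t(w):=\sum_{j}w_j\,a_j^t(a_j^t)^T,\qquad D_t(w):=\ln\det G_t(w),\qquad \kappa_t(w,i):=(a_i^t)^TG_t(w)^{-1}a_i^t>0.$$
By the Cauchy–Schwarz inequality, $\kappa_t(w,i)$ is the smallest constant with
$$f(z_i)^2\le\kappa_t(w,i)\sum_jw_jf(z_j)^2\qquad\forall f\in\mathcal H_t.\tag{3}$$
The function $D_t$ is increasing in each weight. For $\nu>0$ and the unit vectors $e_i$,
$$D_t(w+\nu e_i)=D_t(w)+\ln\bigl(1+\nu\kappa_t(w,i)\bigr),\qquad D_t(\nu w)=D_t(w)+h_t\ln\nu.\tag{4}$$

**Lemma 3.1** *Let $t\ge0$, $s\ge1$ and $R:=n_{t+s}/n_t$. Then $\Phi:=D_{t+s}-R\,D_t$ is bounded above on $[1,\infty)^N$.*

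*Proof* For $J\subset\{1,\dots,N\}$, let $h_t(J)$ be the rank of $\{a^t_j:j\in J\}$. We first show that
$$h_{t+s}(J)\le R\,h_t(J),\tag{5}$$
which is a weak form of Macaulay's theorem [16].

Order the monomials lexicographically. Call a monomial standard if it is not the leading monomial of a form vanishing at all $z_j$, $j\in J$. There are $h_t(J)$ standard monomials of degree $t$, and divisors of standard monomials are standard. Let $\alpha$ and $\beta$ run over the exponents of the standard monomials of degrees $t+1$ and $t$, respectively. The injection $(\alpha,l)\mapsto(\alpha-e_l,l)$, defined for $\alpha_l\ge1$, gives
$$(t+1)\,h_{t+1}(J)=\sum_\alpha\sum_{l=1}^m\alpha_l\le\sum_\beta\sum_{l=1}^m(\beta_l+1)=(t+m)\,h_t(J).$$
Since $n_{t+1}/n_t=(t+m)/(t+1)$, iteration proves (5).

By the Cauchy–Binet formula, $\det G_t(w)=\sum_Id_I\prod_{j\in I}w_j$. Here $I$ runs over the index sets for which $(a_j^t)_{j\in I}$ is a basis, and the numbers $d_I>0$ do not depend on $w$. Hence $D_t(w)$ differs from $\max_I\sum_{j\in I}\ln w_j$ by a bounded amount.

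For $w\in[1,\infty)^N$, put $J_u:=\{j:\ln w_j>u\}$. Then
$$\sum_{j\in I}\ln w_j=\int_0^\infty|I\cap J_u|\,du\le\int_0^\infty h_t(J_u)\,du,$$
with equality if $I$ is chosen greedily in order of decreasing weight. So, up to a bounded term, $\Phi(w)$ equals $\int_0^\infty[h_{t+s}(J_u)-Rh_t(J_u)]\,du$. This integral is nonpositive by (5). □

The bound in Lemma 3.1 depends on the points. It will drop out because we start from weights that almost maximize $\Phi$.

**Lemma 3.2** *Let $s\ge1$ and $0<\delta\le1\le M$. Suppose that $p_1,\dots,p_N\in\mathcal H_s$ satisfy*
$$p_i(z_i)=1,\qquad |p_i(z_j)|\le\delta\quad(j<i),\qquad |p_i(z_j)|\le M\quad(\text{all }j).$$
*If $t\ge0$ is such that $\delta\sqrt{n_{t+s}/n_t}\le1/\mathrm e$, then $N\le2\,n_{t+s}\ln(M/\delta)$.*

*Proof* Let $R$ and $\Phi$ be as in Lemma 3.1, and let $\xi>0$. Choose $w^0\in[1,\infty)^N$ at which $\Phi$ is within $\xi$ of its supremum on this set. Put $\bar w^0:=M^2w^0$ and, for $i=1,\dots,N$,
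$$\nu_i:=\frac{\mathrm e^2-1}{\kappa_{t+s}(w^{i-1},i)},\qquad w^i:=w^{i-1}+\nu_ie_i,\qquad \bar w^i:=\bar w^{i-1}+\delta^2\nu_ie_i.$$
The assumptions on $p_i$ give $w_j^{i-1}p_i(z_j)^2\le\bar w_j^{i-1}$ for all $j$. For $f\in\mathcal H_t$, we apply (3) to $p_if\in\mathcal H_{t+s}$ and find
$$f(z_i)^2\le\kappa_{t+s}(w^{i-1},i)\sum_j\bar w_j^{i-1}f(z_j)^2.$$
Thus $\kappa_t(\bar w^{i-1},i)\le\kappa_{t+s}(w^{i-1},i)$. From (4) and $\mathrm e^2\delta^2\le1/R$, we obtain
$$D_{t+s}(w^N)=D_{t+s}(w^0)+2N,\qquad D_t(\bar w^N)\le D_t(\bar w^0)+N/R.$$
Since $w^N\le\delta^{-2}\bar w^N$ and $\bar w^0=M^2w^0$, the second relation implies
$$D_t(w^N)\le D_t(w^0)+2h_t\ln(M/\delta)+N/R.$$
Using $Rh_t\le n_{t+s}$, we conclude that
$$\xi\ge\Phi(w^N)-\Phi(w^0)\ge N-2n_{t+s}\ln(M/\delta).$$
Now let $\xi\to0$. □

**Theorem 3.1** *Let $m\ge2$, $0<\varepsilon\le\frac12$ and $0<\theta\le1$. Suppose that points $z_1,\dots,z_N$ of a normalized set $Z\subset\mathbb R^m$ and quadratic forms $q_1,\dots,q_N$ satisfy (2). Then*
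$$N\le K_m\,\theta^{-1/2}\varepsilon^{-(m-1)/2},\qquad K_m:=10\,\mathrm e^{22\sqrt{m-1}}\,(\mathrm e/2)^{m-1}.$$

*Proof* Put $k:=m-1$, $\sigma:=\sqrt\varepsilon$ and $\lambda:=\operatorname{artanh}\sigma$. Then $\sinh^2\lambda=\varepsilon/(1-\varepsilon)$, and $\lambda\le\frac54\sigma$ because $\varepsilon\le\frac12$. By (2), the function $g_i:=1-2q_i/(1-\varepsilon)$ satisfies $|g_i(z_j)|\le1$ for $j<i$ and $g_i(z_i)=\cosh2\lambda$. On all of $Z$,
$$-1\le g_i\le1+2\theta^{-1}\sinh^2\lambda\le\cosh(2\lambda/\sqrt\theta).$$

Let $T_r$ be the Chebyshev polynomial of degree $r$, so that $|T_r|\le1$ on $[-1,1]$ and $T_r(\cosh u)=\cosh ru$. Put
$$\delta:=1/\cosh(2r\lambda),\qquad M:=\delta\cosh(2r\lambda/\sqrt\theta),\qquad p_i:=\delta\,T_r(g_i).$$
Multiplying the terms of $p_i$ by powers of $z^TWz$ turns it into a form of degree $s=2r$ with the same values on $Z$. These forms satisfy the conditions displayed in Lemma 3.2, and $\ln(M/\delta)\le2r\lambda/\sqrt\theta$.

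It remains to choose the degrees. Let $\eta:=k^{-1/2}$ and $\rho:=(1-\sigma)/(2\sigma)$, so that $1+1/\rho=\mathrm e^{2\lambda}$ and $1+\rho\le1/\sigma$. Take
$$t:=\lfloor(1+\eta)\rho k\rfloor,\qquad r:=\lceil4\sqrt k/\sigma\rceil\le5\sqrt k/\sigma.$$
We have $n_{t+2r}/n_t=\prod_{l=t+1}^{t+2r}(1+k/l)$ and $\delta\le2(1+1/\rho)^{-r}$. Therefore
$$\delta\sqrt{\frac{n_{t+2r}}{n_t}}\le2\left(\frac{1+\frac1{(1+\eta)\rho}}{1+\frac1\rho}\right)^{r}=2\left(1-\frac{\eta}{(1+\eta)(1+\rho)}\right)^{r}\le2\mathrm e^{-r\eta\sigma/2}\le\frac2{\mathrm e^2}<\frac1{\mathrm e}.$$
So Lemma 3.2 applies and gives $N\le25\sqrt k\,\theta^{-1/2}n_{t+2r}$.

Finally, $t+2r+\frac{k+1}2\le\frac k{2\sigma}(1+22\eta)$. The inequality of arithmetic and geometric means and $k!\ge\sqrt{2\pi k}\,(k/\mathrm e)^k$ yield
$$n_{t+2r}\le\frac{\bigl(t+2r+\frac{k+1}2\bigr)^k}{k!}\le\frac{\mathrm e^{22\sqrt k}}{\sqrt{2\pi k}}\Bigl(\frac{\mathrm e}{2\sigma}\Bigr)^k.$$
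Since $25/\sqrt{2\pi}<10$, the claim follows. □

## 4 Application to CP: Gaining One Dimension

Now let $Z=\Delta_m$. Up to here we have used only that $x^i$ is feasible for its linear program. Its optimality forces all the forms $q_i$ to be small at one common point.

**Lemma 4.1** *Let $c\ne0$ and $\gamma:=\varepsilon/\theta\le1$. There is a point $z^*\in\Delta_m$ such that, for all $\varepsilon$-deep steps, the functions $f_i:=q_i+\gamma$ satisfy*
$$0\le f_i\le2\quad\text{on }\Delta_m,\qquad f_i(z_i)=(1-\theta)\gamma,\qquad f_i(z^*)\le m^2\gamma.$$

*Proof* The first two relations follow from (2). We may assume that there is at least one step, so that $v(P)\in[-\infty,\infty)$.

The convex set $\{F(x):c^Tx\ge v(P)\}$ contains every $F_i$. It does not meet $\operatorname{int}\mathcal C_m$, since otherwise a small move in the direction $c$ would give a feasible point with value above $v(P)$. By separation, some nonzero $Y\in\mathcal C_m^*$ satisfies $\langle Y,F_i\rangle\le0$ for all $i$.

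By Carathéodory's theorem, after scaling, $Y=\sum_ly_lv_lv_l^T$ is a convex combination of at most $m^2$ terms with $v_l\in\Delta_m$. Then $\sum_ly_lf_i(v_l)\le\gamma$, and all terms are nonnegative. Take for $z^*$ a point $v_l$ with $y_l\ge m^{-2}$. □

A quadratic function with values in $[0,2]$ that is at most $\gamma$ at one point stays of order $\gamma$ in a neighborhood of radius $\sqrt\gamma$, in a metric of the kind introduced by Dubiner [17]. If the function is also small at $z^*$, such neighborhoods can be merged along the rays from $z^*$. For $0<\gamma\le1$, define
$$L(\gamma,\tau):=1+\frac{\ln(1/\gamma)}{\ln(2/\tau)}\quad(0<\tau<1),\qquad L(\gamma,0):=1.$$

**Lemma 4.2** *Let $m\ge3$, $z^*\in\Delta_m$, $0<\gamma\le1$ and $0\le\tau<1$. Then $\Delta_m$ can be covered by at most $C\,L(\gamma,\tau)\,\gamma^{-(m-2)/2}$ sets, called cells, with the following property. Let $f$ be any polynomial of degree at most two with $0\le f\le2$ on $\Delta_m$ and $f(z^*)\le m^2\gamma$. If $f\le\tau\gamma$ at some point of a cell, then $f\le C\gamma$ on that cell.*

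*Proof* The $m$ convex hulls of $z^*$ with a facet cover $\Delta_m$. Each is the image of $\Delta_m$ under a linear map sending $e_m$ to $z^*$. Composing $f$ with these maps, we may assume that $z^*=e_m$. We write
$$z=((1-u)y,\,u),\qquad y\in\Delta_{m-1},\quad u\in[0,1],\tag{6}$$
and $f=f(y,u)$. This function has degree at most two in $y$ and in $u$ separately.

*Variation in $y$.* Define the distance of $y,y'\in\Delta_{m-1}$ as the angle $s$ between the unit vectors $\sqrt y$ and $\sqrt{y'}$, with roots taken componentwise. Suppose that $f(\cdot,u)\le H$. Parametrize a great circle through these two vectors by arc length, starting at $\sqrt y$. Squaring the components maps it into $\Delta_{m-1}$.

Along this curve, $f(\cdot,u)$ is a trigonometric polynomial $\psi$ of degree at most four with values in $[0,H]$. Bernstein's inequality gives $|\psi''|\le16H$, and so $\psi(s)+\psi(-s)\le2\psi(0)+16Hs^2$. Since $\psi(-s)\ge0$,
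$$f(y',u)\le2f(y,u)+16Hs^2.\tag{7}$$
The sphere has dimension $m-2$. Thus, for $0<s\le1$, there is a partition $\mathcal P_s$ of $\Delta_{m-1}$ into at most $Cs^{-(m-2)}$ sets of diameter at most $s$.

*Variation in $u$.* Fix $y$ and put $\phi:=f(y,\cdot)$. Markov's inequality gives
$$|\phi'|\le8\quad\text{on }[0,1],\qquad\text{and hence}\qquad\phi(u)\le m^2\gamma+8(1-u).\tag{8}$$
Suppose that $\phi(u_0)\le\tau\gamma$ for some $u_0\in(0,1)$, and put $r:=1-u_0$. We claim that, for $u\in[0,1]$,
$$\phi(u)\le C\gamma\qquad\text{if }1-u\le2r\ \text{ and }\ \tau u\le2u_0.\tag{9}$$
For some $\beta\in\mathbb R$ we have
$$\phi(u)=\phi(u_0)\frac{1-u}r+\phi(1)\frac{u-u_0}r+\beta(u-u_0)(1-u).$$
The inequalities $\phi(\frac{1+u_0}2)\ge0$ and $\phi(0)\ge0$ imply
$$-\frac{4m^2\gamma}{r^2}\le\beta\le\frac{\tau\gamma}{u_0r}.$$
For $u$ as in (9), the first two terms of $\phi(u)$ add up to at most $(2+m^2)\gamma$. If $u\le u_0$, then $-2r^2\le(u-u_0)(1-u)\le0$, so the third term is at most $8m^2\gamma$. If $u\ge u_0$, then $0\le(u-u_0)(1-u)\le ur$, so the third term is at most $\tau\gamma u/u_0\le2\gamma$. This proves (9).

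*The cells.* We cover $[0,1]$ by the following intervals:

(a) $[0,\gamma]$;

(b) $[\frac12(\tau/2)^{l+1},\frac12(\tau/2)^l]$ for the integers $l\ge0$ with $(\tau/2)^l\ge\gamma$, or the single interval $(0,\frac12]$ if $\tau=0$;

(c) $[1-2^{-l},1-2^{-l-1}]$ for the integers $l\ge1$ with $2^{-l}\ge\gamma$;

(d) $[1-\gamma,1]$.

If $\phi\le\tau\gamma$ at one point of such an interval $I$, then $\phi\le C\gamma$ on $I$. For (a) and (d) this follows from (8), and for (b) and (c) from (9).

For $I$ of type (a) or (b), take the cells $S\times I$ with $S\in\mathcal P_{\sqrt\gamma}$. They have the required property by (7) with $H=2$. There are at most $L(\gamma,\tau)+1$ such intervals.

For $I$ of type (c), relation (8) allows $H=C2^{-l}$. So we may take the cells $S\times I$ with $S\in\mathcal P_s$, $s=\sqrt{2^l\gamma}$. Since $m\ge3$, their total number is at most
$$C\sum_{l\ge1}(2^l\gamma)^{-(m-2)/2}\le C\gamma^{-(m-2)/2}.$$
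For type (d), the single cell $\Delta_{m-1}\times I$ suffices by (8). □

**Theorem 4.1** *For $m\ge3$ and $0<\varepsilon\le\theta\le1$,*
$$N_m(\varepsilon,\theta)\le C\,\frac{L(\varepsilon/\theta,\,1-\theta)}{\theta}\,\varepsilon^{-(m-2)/2}.$$

*Proof* Apply Lemma 4.2 with $\gamma=\varepsilon/\theta$, $\tau=1-\theta$ and the point $z^*$ of Lemma 4.1. Consider finitely many $\varepsilon$-deep steps whose indices lie in one cell, and let $Z'$ be the set of these indices. For each of these steps, $-\gamma\le q_i\le C_1\gamma$ on $Z'$, where $C_1\ge1$ depends only on $m$.

The forms $q_i/(2C_1\gamma)$ therefore satisfy (2) on the normalized set $Z'$, with the same $\theta$ and with $\theta/(2C_1)\le\frac12$ in place of $\varepsilon$. By Theorem 3.1, the cell accounts for at most $C\theta^{-m/2}$ steps. Multiplying by the number of cells and using
$$\gamma^{-(m-2)/2}\theta^{-m/2}=\theta^{-1}\varepsilon^{-(m-2)/2}$$
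gives the result. □

## 5 Sharpness of the Bound for CP

A single program, strictly feasible and with compact feasible set, attains the bound for all small $\varepsilon$ and all $\theta\in[\varepsilon,1]$. Like Nemirovski's slow example for Kelley's method (see [18, Chap. XV]), it uses ties in the linear programs.

**Example 5.1** Let $m\ge3$, and let $\operatorname{av}(F)$ be the mean of $z^TFz$ for the uniform distribution on $\Delta_m$. Consider
$$\max\ 1-F_{mm}\quad\text{s.t.}\quad\operatorname{av}(F)=1,\quad F\in\mathcal C_m.$$
This has the form $(P)$ with $B=E$, a basis $A_1,\dots,A_n$ of the kernel of $\operatorname{av}$, and $c_l=(A_l)_{mm}$. Clearly $c\ne0$. We start with $X_0=\{e_m\}$, which imposes $F_{mm}\ge0$. So a quadratic form is a positive multiple of a maximizer of $(P_{X_{i-1}})$ as soon as it vanishes at $e_m$, is nonnegative on $X_{i-1}$ and has positive mean.

In the coordinates (6), for $y_0\in\Delta_{m-1}$ and $0<2\gamma\le h\le\frac12$, define
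$$q_{y_0,h}(z):=(1-u)^2\|y-y_0\|^2+\frac{4\gamma}h(u-h)(1-u).$$
This is a polynomial of degree two in $z$, and hence a quadratic form on $\Delta_m$. It vanishes at $e_m$. Its minimum is $-4\gamma$, attained at $(y,u)=(y_0,0)$, and its range is at most $4$.

The mean of the first term has a positive lower bound independent of $y_0$. Hence there is $\gamma_m\in(0,\frac1{16}]$ such that all these forms have positive mean when $\gamma\le\gamma_m$.

**Theorem 5.1** *Let $m\ge3$, $0<\varepsilon\le\gamma_m$ and $\varepsilon\le\theta\le1$. Then, with implied constants depending only on $m$,*
$$N_m(\varepsilon,\theta)=\Theta\!\left(\frac1\theta\Bigl(1+\frac{\ln(\theta/\varepsilon)}{\ln(2/(1-\theta))}\Bigr)\varepsilon^{-(m-2)/2}\right),$$
*where the quotient of logarithms is read as zero for $\theta=1$. This order is attained in Example 5.1 by an initial sequence of steps that are all $\varepsilon$-deep.*

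*Proof* The upper bound is Theorem 4.1. Put $\gamma:=\varepsilon/\theta$ and $L:=L(\gamma,1-\theta)$, and assume first that $\gamma\le\gamma_m$.

Let $\zeta:=(1-\theta)/(1+\theta)$. Choose $S\subset\Delta_{m-1}$ with mutual Euclidean distances at least $\sqrt{32\varepsilon}$ and $|S|\ge\varepsilon^{-(m-2)/2}/C$. The run consists of layers $l=0,1,\dots$, one for each $l$ with $\zeta^l\ge4\gamma$, where $0^0=1$. In layer $l$ we put $h:=\zeta^l/2$. For each $y_0\in S$ in turn, we use the form $q=q_{y_0,h}$ and add the index $(y,u)=(y_0,\zeta h)$.

At this index, $q$ has the value $-4\gamma(1-\zeta)(1-\zeta h)$. Since
$$\theta\le\frac{\theta(1+3\theta)}{(1+\theta)^2}=(1-\zeta)\Bigl(1-\frac\zeta2\Bigr)\le(1-\zeta)(1-\zeta h)\le2\theta,$$
the value lies in $[-8\varepsilon,-4\varepsilon]$. So (1) holds and the step is $\varepsilon$-deep.

The indices of earlier layers have $u\ge h$, where $q\ge0$. At the other indices of the same layer, $q\ge\frac14\cdot32\varepsilon-8\varepsilon=0$. Thus the run is admissible.

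We now count the layers. For $\theta=1$ there is one. For $\theta<1$ we have
$$\ln\frac1{4\gamma}\ge\frac12\ln\frac1\gamma,\qquad \ln\frac1\zeta\le4\theta\ln\frac2{1-\theta}.$$
The second inequality is clear for $\theta\ge\frac12$. For $\theta\le\frac12$, it follows from $\ln(1/\zeta)\le2\theta\ln3$, which holds by convexity. Hence there are at least $\max\{1,(L-1)/(8\theta)\}$ layers.

If $\theta\le\frac12$, then $L\ge3$ and this number is at least $L/(12\theta)$. If $\theta>\frac12$, it is at least $L/9\ge L/(18\theta)$. Multiplication by $|S|$ gives the lower bound.

Finally, let $\gamma>\gamma_m$. The run constructed for $\theta':=\varepsilon/\gamma_m\in(\theta,1]$ also has quality $\theta$. It has at least $\varepsilon^{-m/2}/C$ steps, which suffices because now $L/\theta\le C/\varepsilon$. □

The cases $\theta=1$, fixed $\theta<1$ and $\theta=\varepsilon$ give the three exchange rates in Sect. 1.

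## 6 Rates for Values and Maximizers

The perturbation argument of [1, Lemma 4.2 and Corollary 6.1] converts step counts into error bounds. We state the case of exact separation. Following [1], a maximizer $\bar x$ of order $p\ge1$ satisfies $c^T(\bar x-x)\ge\alpha\|x-\bar x\|^p$ for some $\alpha>0$ and all feasible $x$ near $\bar x$.

**Corollary 6.1** *Let $Z=\Delta_m$, $m\ge3$ and $c\ne0$, and let $(P)$ be strictly feasible. Consider an infinite run of quality $1$ with bounded iterates. Then*
$$0\le v(P_{X_N})-v(P)=\mathcal O\bigl(N^{-2/(m-2)}\bigr).$$
*If $\bar x$ is a maximizer of order $p\ge1$, and $i\le N$ is a step of least depth among the first $N$, then $\|x^i-\bar x\|=\mathcal O\bigl(N^{-2/(p(m-2))}\bigr)$.*

*Proof* By Theorem 4.1, the least depth among the first $N$ steps is at most $CN^{-2/(m-2)}$. As the iterates are bounded, $\eta:=-\mu(F_i)=\mathcal O(N^{-2/(m-2)})$.

Choose $\hat x$ with $\sigma_0:=\mu(F(\hat x))>0$. The point $\tilde x:=(\sigma_0x^i+\eta\hat x)/(\sigma_0+\eta)$ is feasible for $(P)$, and $\|\tilde x-x^i\|=\mathcal O(\eta)$. The first claim follows from
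$$c^T\tilde x\le v(P)\le v(P_{X_N})\le c^Tx^i.$$
These inequalities also give $c^T(\bar x-\tilde x)=\mathcal O(\eta)$. By convexity, $\tilde x$ then lies in the neighborhood of the growth condition for large $N$. Hence $\|\tilde x-\bar x\|=\mathcal O(\eta^{1/p})$, and the second claim follows. □

For a regular grid with $N$ points, the bounds of [1] have $m-1$ in place of $m-2$.

## 7 The Set-Copositive Case

Define $N_m^{\rm set}(\varepsilon,\theta)$ like $N_m(\varepsilon,\theta)$, but allow all normalized compact sets $Z\subset\mathbb R^m$ and all objectives, including $c=0$. In this generality no dimension is gained.

**Theorem 7.1** *For $m\ge2$, $0<\varepsilon\le\frac12$ and $\varepsilon\le\theta\le1$,*
$$\frac1{300\,m}\le\frac{N_m^{\rm set}(\varepsilon,\theta)}{\theta^{-1/2}\,\varepsilon^{-(m-1)/2}}\le10\,\mathrm e^{22\sqrt{m-1}}\Bigl(\frac{\mathrm e}2\Bigr)^{m-1}.$$

*Proof* The upper bound is Theorem 3.1. For the lower bound, let $Z$ be the unit sphere, $c=0$ and $X_0=\{e_m\}$, and let $F(x)$ range over all of $\mathcal S_m$. Put
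$$U:=\frac1{\sqrt m},\qquad\varepsilon_1:=\Bigl(1+\frac2m\Bigr)\varepsilon,\qquad\varepsilon_2:=\frac{m+1}{m-1}\,\varepsilon_1,\qquad\ell:=\frac U2\sqrt{\varepsilon\Bigl(\frac1\theta-1\Bigr)}\le\frac U2.$$
Let $d:=\min\{\sqrt{\varepsilon_2},\varepsilon_2/\ell\}$, with $d=\sqrt{\varepsilon_2}$ if $\ell=0$. Then $d(d+\ell)\ge\varepsilon_2$.

Take a maximal set $S$ of unit vectors in $\mathbb R^{m-1}$ with $1-(y^Ty')^2\ge\varepsilon_2$ for distinct $y,y'\in S$. We claim that $|S|\ge\varepsilon_2^{-(m-2)/2}$. This is trivial if $m=2$ or $\varepsilon_2\ge1$. Otherwise, for uniformly distributed $y$, the variable $1-(y^Ty')^2$ has density proportional to $s^{(m-4)/2}(1-s)^{-1/2}$. Since the last factor is increasing, the variable is below $\varepsilon_2$ with probability at most $\varepsilon_2^{(m-2)/2}$. The claim follows by maximality.

Let $b$ run through the levels $U,U-d,U-2d,\dots$ that are at least $U/2$, and put $a:=b-\ell\ge0$. At each level, for each $y_0\in S$ in turn, we add the index $(y_0,b)/\sqrt{1+b^2}$. Writing $z=(y,u)$, we use the form $q:=Q-\varepsilon_1\|z\|^2$, where
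$$Q(y,u):=\|y\|^2-v^2+(u-av)(u-bv),\qquad v:=y^Ty_0.$$

On the sphere, $-\ell^2/4\le Q\le1+U^2$. So $q$ has range at most $1+2/m$ and minimum at least $-\varepsilon_1/\theta$. Its value at the new index is $-\varepsilon_1$. Hence (1) holds and the step is $\varepsilon$-deep.

Next, $q(e_m)=1-\varepsilon_1\ge0$. For $\|y\|=1$ and $u\ge0$,
$$Q(y,u)=(1-ab)(1-v^2)+(u-a)(u-b)+u(a+b)(1-v),$$
and the last term is nonnegative. An earlier index is a multiple of such a point with $u\le U$. Either $u=b$ and $1-v^2\ge\varepsilon_2$, or $u\ge b+d$. In both cases
$$Q(y,u)\ge(1-U^2)\varepsilon_2=(1+U^2)\varepsilon_1,$$
so $q\ge0$ at that index. Thus the run is admissible.

Finally, $\varepsilon_2\le6\varepsilon$ and $(\varepsilon_2/\varepsilon)^{(m-2)/2}\le\mathrm e^2$. The number of levels is at least
$$\frac U{2d}\ge\frac{U^2}{24\sqrt\varepsilon}\max\Bigl\{1,\sqrt{1/\theta-1}\Bigr\}\ge\frac1{24\,m\sqrt{2\varepsilon\theta}}.$$
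We multiply by $|S|$ and use $24\sqrt2\,\mathrm e^2<300$. □

**Remark 7.1** The upper bound uses only that each trial point satisfies the constraints generated so far. It therefore also holds for nonlinear objectives, with side constraints, and for other trial points such as analytic centers.

**Remark 7.2** The gap between the bases $1$ and $\mathrm e/2$ is tied to spherical codes. If unit vectors $z_i$ satisfy $(z_i^Tz_j)^2\le1-\varepsilon$ for $i\ne j$, then the forms $(1-\varepsilon)\|z\|^2-(z_i^Tz)^2$ satisfy (2) with $\theta=1$. So Theorem 3.1, and any improvement of it, also bounds such codes. The base $\mathrm e/2$ is the one that the linear programming bound of Kabatiansky and Levenshtein [19] gives when applied directly at small angles.

## 8 Conclusions

For copositive programs of fixed order $m\ge3$ with nonzero objective, we have determined the worst-case number of $\varepsilon$-deep exchange steps up to constant factors, for small $\varepsilon$ and every quality of separation. The exponent is $(m-2)/2$ for exact separation and $m/2$ for the relaxed method, with the grid halfway between. When general index sets and feasibility problems are admitted, the order is $\theta^{-1/2}\varepsilon^{-(m-1)/2}$.

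Our lower bounds use the freedom to choose among tied maximizers, and we do not know whether a specific tie-breaking rule does better. We have not treated methods that delete constraints. The exact order for general index sets under the restriction $c\ne0$ also remains open.

## References

1. Ahmed, F., Dür, M., Still, G.: Copositive programming via semi-infinite optimization. J. Optim. Theory Appl. **159**, 322–340 (2013)
2. Bundfuss, S., Dür, M.: An adaptive linear approximation algorithm for copositive programs. SIAM J. Optim. **20**, 30–53 (2009)
3. Still, G.: Discretization in semi-infinite programming: the rate of convergence. Math. Program. **91**, 53–69 (2001)
4. Bomze, I.M., de Klerk, E.: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J. Glob. Optim. **24**, 163–185 (2002)
5. Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Ind. Appl. Math. **8**, 703–712 (1960)
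6. Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. J. Optim. Theory Appl. **19**, 261–281 (1976)
7. Wu, S.Y., Fang, S.C., Lin, C.J.: Relaxed cutting plane method for solving linear semi-infinite programming problems. J. Optim. Theory Appl. **99**, 759–779 (1998)
8. Mutapcic, A., Boyd, S.: Cutting-set methods for robust convex optimization with pessimizing oracles. Optim. Methods Softw. **24**, 381–406 (2009)
9. Lotov, A.V., Bushenkov, V.A., Kamenev, G.K.: Interactive Decision Maps. Kluwer, Boston (2004)
10. Oustry, A., Cerulli, M.: Convex semi-infinite programming algorithms with inexact separation oracles. arXiv:2307.14181
11. Nishijima, M., Poirion, P.-L., Takeda, A.: Inexact subgradient algorithm with a non-asymptotic convergence guarantee for copositive programming problems. arXiv:2510.27160
12. Eichfelder, G., Jahn, J.: Set-semidefinite optimization. J. Convex Anal. **15**, 767–801 (2008)
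13. Barvinok, A.: Thrifty approximations of convex bodies by polytopes. Int. Math. Res. Not. **2014**, 4341–4356 (2014)
14. Bos, L., Vianello, M.: Tchakaloff polynomial meshes. Ann. Polon. Math. **122**, 221–231 (2019)
15. Russo, D., Van Roy, B.: Eluder dimension and the sample complexity of optimistic exploration. In: Advances in Neural Information Processing Systems 26 (2013)
16. Macaulay, F.S.: Some properties of enumeration in the theory of modular systems. Proc. Lond. Math. Soc. **26**, 531–555 (1927)
17. Dubiner, M.: The theory of multi-dimensional polynomial approximation. J. Anal. Math. **67**, 39–116 (1995)
18. Hiriart-Urruty, J.-B., Lemaréchal, C.: Convex Analysis and Minimization Algorithms II. Springer, Berlin (1993)
19. Kabatiansky, G.A., Levenshtein, V.I.: Bounds for packings on a sphere and in space. Probl. Inf. Transm. **14**, 1–17 (1978)
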